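# Condensation of stochastic moment dynamics: quadrature formulas in finite time and SLE₂

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic moment dynamics of Germain and Monmarché moves a probability measure so that finitely many of its moments follow a prescribed diffusion. We ask what becomes of the rest of the measure. On the line, prescribing the mean and the variance preserves the shape of the law. We show that a third moment destroys it. For every recurrent elliptic diffusion, a compactly supported law with bounded density collapses almost surely, in finite time, onto the two-point Gauss quadrature of its moments. The particle flow is a Loewner chain whose curve is locally an SLE₂. For general observables in dimension one, we prove that non-degenerate quadrature formulas are traps reached in finite time, even with a gradient descent at positive temperature. With at least two Fourier frequencies on the circle, the noisy descent therefore degenerates almost surely to atomic measures.

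## 1 Introduction

### 1.1 Motivation

Noise is the usual way to make a gradient descent leave local minimizers. For a Wasserstein gradient descent it has to be common to all particles, since otherwise it averages out in the mean-field limit. Random translations [7] and divergence-free transport noise [10] are known to restore ergodicity in some cases.

Germain and Monmarché [9] proposed a more flexible noise, the stochastic moment dynamics (SMD). One chooses observables $f=(f_1,\dots,f_p)$ and a diffusion
$$dZ_t=a(Z_t)\,dt+s(Z_t)\,dW^0_t, \tag{1}$$
and the particles are pushed along the gradients of the $f_k$ so that their conditional law satisfies $\mu_t(f)=Z_t$. This requires inverting the Gram matrix $G(\mu_t)$ of these gradients, so the process is defined up to a blowing time $\tau$. In the explosions exhibited in [9], $Z$ reaches the boundary of the set of attainable moments. The question of ergodicity is left open there.

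Equation (1) prescribes $p$ numbers. **If $Z$ stays away from that boundary, what happens to the rest of $\mu_t$?** For $f(x)=(x,x^2)$ the flow is affine, so the shape of the law never changes. We show that this case is exceptional. With more moments, the SMD crushes a continuous law onto a few atoms with the same moments, that is, onto a quadrature formula.

The closest earlier result is the non-explosion criterion of [9, Section 5.1]. It assumes that the invertibility of $G(\mu)$ can be read from $\mu(f)$. Its authors note that this fails in general and then recommend a regularized process, but they do not study whether or how $G$ degenerates. The same matrix appears in the moment guided diffusion of [12], where the moments are deterministic and its possible degeneracy is identified as an obstacle to well-posedness. The blow-up criteria of [11] concern moments that tend to infinity, whereas here all moments converge.

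Two other processes end in a comparable way. In Eldan's Skorokhod embedding [8], a measure with Brownian mean is reweighted until it becomes a Dirac mass. Lupu, Sabot and Tarrès [14] use the bifurcating flow of Bass and Burdzy [2] to build a diffusion that exhausts an occupation profile in finite time. Equation (11) below is a smooth relative of that flow. To our knowledge, neither the condensation of the SMD nor its link with SLE has been observed before.

### 1.2 Derivation of the mechanism

In dimension one, write $f'$ as a column and $G(\mu)=\mu(f'f'^T)$. The process of [9] solves
$$dX_t=\tilde b_{\mu_t}(X_t)\,dt+\tilde\sigma\,dW_t+b_{\mu_t}(X_t)\,dt+\sigma_{\mu_t}(X_t)\,dW^0_t, \tag{2}$$
where $\mu_t$ is the law of $X_t$ given $W^0$, the first two terms describe the gradient descent, and
$$\sigma_\mu=f'^TG(\mu)^{-1}s(\mu(f)),\qquad b_\mu=f'^TG(\mu)^{-1}\Big[a(\mu(f))-\tfrac12\mu\big(|\sigma_\mu|^2f''\big)\Big]. \tag{3}$$

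The following discussion is informal. For $f(x)=(x,x^2,x^3)$, the coefficients (3) are quadratic in $x$. Quadratic vector fields generate Möbius maps, which preserve cross-ratios, so one might expect the law to keep its regularity. However, (2) is an Itô equation. In the model case $dX=X^2dB$, the inverse $1/X$ is a Bessel flow of dimension 3, which is the boundary flow of SLE₂. Each fluctuation of the skewness thus makes a slit grow in the upper half-plane, and the growth is irreversible. When the slit reaches the support of $\mu_0$, the mass on each side shrinks to a point.

### 1.3 Overview of the work

Section 2 gives the framework and the known facts that we use. The results are stated in Section 3 and proved in Section 4. Section 5 contains two examples and lists what remains open. Three technical lemmas are proved in the appendix.

### 1.4 General notations

We write $\mathbb T$ for a circle, of length $2\pi$ unless it comes from a periodization, and $\mathbb H$ for the upper half-plane. Spaces of probability measures carry the weak topology. The quadratic Wasserstein distance is $\mathcal W_2$, and $\Psi_\#\mu$ is an image measure. Constants $C$ may change from line to line.

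Let $\mathcal M$ be the interior of the convex hull of the range of $f$. For compactly supported $\mu$, a supporting hyperplane gives
$$\mu(f)\notin\mathcal M\ \Longrightarrow\ \text{for some }\xi\ne0,\ \xi\cdot f\text{ is maximal on }\operatorname{supp}\mu. \tag{4}$$
In that case $\xi\cdot f'=0$ on the support. Hence $\det G(\mu)>0$ implies $\mu(f)\in\mathcal M$.

## 2 On the SMD and Loewner chains

### 2.1 Probabilistic framework

The following is assumed throughout.

**Assumption 1.** The coefficients $a$ and $s$ are locally Lipschitz on an open set $\mathcal O\subset\mathbb R^p$, and $s(z)$ is invertible for all $z\in\mathcal O$.

A law $\mu$ is *regular* if $\mu(f)\in\mathcal O$ and $\det G(\mu)>0$. Initial laws are always regular. We use two settings.

**(C) The circle.** Here $f$ is smooth on $\mathbb T$, $\tilde\sigma\ge0$ is constant, and $\tilde b_\mu=-V'-K'*\mu$ for smooth potentials $V,K$.

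After multiplication by a cut-off depending only on $\mu$, the coefficients are bounded and Lipschitz. Such equations have a unique strong solution (see [6] or [9, Section 2]), and $(\mu_t)$ is a strong Markov process. Removing the cut-off defines the solution up to the time $\tau\le\infty$ at which $\mu_t$ has left every compact set of regular laws.

**(L) The line.** Here $f(x)=(x,\dots,x^p)$, $\tilde b=\tilde\sigma=0$ and $\mathcal O\subset\mathcal M$. The law $\mu_0$ has no atom, and its support has a compact convex hull $[x_-,x_+]$.

A *periodization* of $f$ is a smooth periodic function equal to $f$ on a large interval. Using periodizations we get $\mu_t=(X_t)_\#\mu_0$, for a flow of increasing diffeomorphisms $x\mapsto X_t(x)$. The definition of $\tau$ now also includes the possibility that $X_t(x_\pm)$ becomes unbounded. In [9] a moment is monitored instead of the support. This makes no difference for the explosions below, during which the support stays bounded. We have $\mu_t(f)=Z_t$ for $t<\tau$, and $\tau\le\zeta$, where $\zeta$ is the lifetime of (1) in $\mathcal O$.

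### 2.2 Dipolar SLE

Given a continuous real function $\theta$ with $\theta_0=0$, the Loewner equation in the strip $\mathbb S=\{0<\operatorname{Im}z<\pi\}$ is
$$\partial_ug_u(z)=\coth\frac{g_u(z)-\theta_u}{2},\qquad g_0(z)=z. \tag{5}$$
The map $g_u$ is conformal from the complement of a growing hull onto $\mathbb S$. The equation also holds on $\mathbb R+i\pi$, which the hulls do not meet.

Dipolar SLE$_\kappa$ is the case where $\theta$ is $\sqrt\kappa$ times a Brownian motion [3]. Up to a conformal map and a time change, it is locally absolutely continuous with respect to chordal SLE$_\kappa$ (see [17] and [19, Section 2]). Hence, for $\kappa=2$, the hulls form a simple curve in $\mathbb S$ started at $0$ [16], of Hausdorff dimension $5/4$ [4], and $g_u$ sends its tip to $\theta_u$.

## 3 Condensation of the stochastic moment dynamics

**Definition.** The process *condenses* if $\tau<\infty$, the supports remain bounded, and $\mu_t$ converges as $t\uparrow\tau$ to a finitely supported law $\mu_\tau$ with $\mu_\tau(f)\in\mathcal O$ and $\det G(\mu_\tau)=0$.

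Nothing singular happens to the prescribed moments at such a time.

We start with three moments, for which $\mathcal M=\{z_2>z_1^2\}$. Let $\gamma_t$ be the skewness of $\mu_t$, which is a function of $Z_t$. We call $Z$ *recurrent* if, almost surely, $\zeta=\infty$ and $Z$ spends an infinite time in every neighborhood of $Z_0$.

**Assumption 2.** We are in setting (L) with $p=3$, and
$$\mathcal E:=\iint\log\frac{x_+-x_-}{|x-y|}\,\mu_0(dx)\mu_0(dy)<\infty .$$

This holds, for instance, when $\mu_0$ has a bounded density.

**Theorem 1.** *Under Assumption 2:*

1. *There is an open interval $I\ni\gamma_0$, depending only on $\mu_0$, such that for every compact $I_0\subset I$, almost surely,*
$$\int_0^\tau\mathbf 1_{\gamma_t\in I_0}\,d\langle\gamma\rangle_t\le C(\mu_0,I_0). \tag{6}$$
*The constant is deterministic and does not depend on $a,s$. If $\mu_0$ has a density bounded above and away from zero on $[x_-,x_+]$, then $I=\mathbb R$.*

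2. *If $Z$ is recurrent, then $\tau<\infty$ almost surely.*

3. *Almost surely on $\{\tau<\zeta\}$, the process condenses and $\mu_\tau$ is the Gauss quadrature of $Z_\tau$, that is, the unique two-point law with these three moments. Moreover,*
$$\det G(\mu_t)=(\tau-t)^{1/2+o(1)}\qquad\text{as }t\uparrow\tau. \tag{7}$$

The next result describes the flow, and where the mass is cut in two.

**Theorem 2.** *Under Assumption 2, suppose that $Z$ is recurrent. There is a random simple curve $(\eta_t)_{0<t<\tau}$ in $\mathbb H$, started at $\infty$, such that each $X_t$ extends to a conformal map from $\mathbb H\setminus\eta_{(0,t]}$ onto $\mathbb H$ sending $\eta_t$ to $\infty$.*

*The image of $\eta$ under $\phi(z)=\log\frac{z-x_+}{z-x_-}$, parametrized as in (5), is defined for all $u\ge0$. On bounded intervals of $u$, its law is absolutely continuous with respect to dipolar SLE₂. In particular $\eta$ has dimension $5/4$.*

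*If $\operatorname{supp}\mu_0=[x_-,x_+]$, there is a random $x_*\in(x_-,x_+)$ such that $X_t(x)$ tends to the left atom of $\mu_\tau$ for $x<x_*$ and to the right atom for $x>x_*$, and $\liminf_{t\uparrow\tau}|\eta_t-x_*|=0$.*

The conformal structure is specific to three moments, but condensation is not.

**Definition.** In setting (C), a law $\nu$ is a *simple quadrature* if it is supported by exactly $p-1$ points, $\nu(f)\in\mathcal O$, the kernel of $G(\nu)$ is spanned by one unit vector $\xi_*$, and all zeros of $P_*=\xi_*\cdot f'$ are simple.

**Theorem 3.** *In setting (C), let $\nu$ be a simple quadrature.*

1. *There is an open neighborhood $\mathcal N_1$ of $\nu$ such that, almost surely on the event that $\mu_t\in\mathcal N_1$ for all $t<\tau$, the process condenses and (7) holds.*

2. *For every neighborhood $\mathcal N$ of $\nu$ and every $t_0>0$,*
$$\mathbb P\big(\tau\le t_0\text{ and }\mu_t\in\mathcal N\text{ for all }t<\tau\big)\longrightarrow1\qquad\text{as }\mu_0\to\nu .$$

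There is no condition on the temperature or on the size of the noise. For the two usual families of moments, these traps are accessible from any continuous law.

**Theorem 4.** *In setting (C), let $f=(\cos jx,\sin jx)_{1\le j\le n}$ with $n\ge2$, and $\mathcal O=\mathcal M$. Suppose that $\operatorname{supp}\mu_0$ has more than $2n$ points. For every $t_0>0$, the process condenses before $t_0$ with positive probability. Moreover, almost surely, every limit point of $\mu_t$ as $t\uparrow\tau$ is supported by at most $2n$ points.*

By lower semicontinuity of the entropy, when $\tilde\sigma>0$ the free energy tends almost surely to $+\infty$ as $t\uparrow\tau$. By Poincaré recurrence, no invariant probability measure charges the laws with a density. For these observables, no elliptic choice of $a,s$ on $\mathcal M$ makes the unregularized SMD an ergodic process on densities.

**Theorem 5.** *In setting (L), let $p\ge4$ and $\mathcal O=\mathcal M$. For every $t_0>0$, with positive probability, the process condenses before $t_0$ onto exactly $p-1$ atoms.*

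The proofs go as follows.

1. For three moments, all cross-ratios are monotone. This gives (6) and controls the support.
2. Near a simple quadrature, a change of clock reduces the dynamics to a flow along a single vector field.
3. In this reduced model, a martingale built from the observable is bounded on one side. This forces the smallest eigenvalue of $G$ to decay exponentially in the new clock.
4. A control argument brings the process close to a trap.

## 4 Proofs of Section 3

### 4.1 Proof of Theorem 1

For a function $\varphi$ of the starting point $x\in[x_-,x_+]$, write $\overline\varphi=\mu_0(\varphi)$. We normalize the flow in two ways:
$$U_t=\frac{X_t-X_t(x_-)}{X_t(x_+)-X_t(x_-)},\qquad Y_t=\frac{X_t-\overline{X_t}}{\operatorname{Var}(\mu_t)^{1/2}} .$$
Dropping the time index, set $Y_\pm=Y(x_\pm)$ and $R=Y_+-Y_-$. Then $Y=Y_-+RU$ and $\gamma=\overline{Y^3}$. The function $Q=Y^2-\gamma Y-1$ is orthogonal to $1$ and $Y$ in $L^2(\mu_0)$. Let
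$$D=\overline{Q^2},\qquad m=\overline{YQ^2}/D,\qquad k=Y_++Y_--\gamma,\qquad e=\overline{U(1-U)}.$$
By Gram–Schmidt, $\det G(\mu_t)=36\operatorname{Var}(\mu_t)^3D$. Since $0,\gamma,m\in[Y_-,Y_+]$, the ratios $\gamma/R$, $m/R$ and $k/R$ are bounded.

**Lemma 6.** *There is a continuous semimartingale $\theta$ on $[0,\tau)$, with $\theta_0=0$, such that, with $r=\langle\theta\rangle$,*
$$dU=U(1-U)\,d\theta,\qquad d\langle\gamma\rangle=9D^2R^{-2}\,dr. \tag{8}$$
*In the clock $r$ there are a Brownian motion $B$ and an adapted process $\ell$, with $\int_0^{r_\tau}\ell^2dr<\infty$ on $\{\tau<\zeta\}$, such that*
$$d\theta=-dB-\ell\,dr+\frac{m-\gamma/2+k}{R}\,dr,\qquad d\log R=\frac kR(dB+\ell\,dr)-\frac{k(2m-\gamma)+k^2+D}{2R^2}\,dr. \tag{9}$$

*Proof.* By (3), $dX$ is a polynomial of degree at most two in $X$, whose coefficients are semimartingale differentials independent of $x$. By Itô's product rule, this property is preserved by affine changes with semimartingale coefficients. It therefore holds for $U$ and $Y$. Since $U(x_-)=0$ and $U(x_+)=1$, the first identity in (8) follows.

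Write $dY=d\alpha^0+Yd\alpha^1+Q\,d\beta$. The identity $\overline Y=0$ gives $d\alpha^0=0$. The identity $\overline{Y^2}=1$ gives $2d\alpha^1+d\langle\alpha^1\rangle+D\,d\langle\beta\rangle=0$. Thus $\alpha^1$ has finite variation, and
$$dY=Q\,d\beta-\tfrac12DY\,d\langle\beta\rangle .$$
Using $\overline{Y^2Q}=D$ and $Q(x_+)-Q(x_-)=kR$, we obtain
$$d\gamma=3D\big[d\beta+(m-\gamma/2)\,d\langle\beta\rangle\big],\qquad dR=R\big[k\,d\beta-\tfrac12D\,d\langle\beta\rangle\big].$$
Comparing the coefficients of $U^2$ in $dY=d(Y_-+RU)$ gives $R^2d\beta=-R\,d\theta-d\langle R,\theta\rangle$. Hence $dr=R^2d\langle\beta\rangle$ and $d\theta=-R\,d\beta+(k/R)\,dr$. This proves (8).

Finally, $\gamma=\Gamma(Z)$ with $\Gamma$ smooth and $\partial_3\Gamma\ne0$. So $d\langle\gamma\rangle/dt$ is a positive continuous function of $Z$, and the drift of $\gamma$ is $\lambda(Z)\,d\langle\gamma\rangle$ with $\lambda$ continuous on $\mathcal O$. Therefore $\frac{R}{3D}d\gamma=dB+\ell\,dr$ with $\ell^2dr=\lambda(Z)^2d\langle\gamma\rangle$. Substituting gives (9). ∎

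For $y_1<y_2<y_3<y_4$, consider the cross-ratio
$$\chi(y)=\frac{(y_2-y_1)(y_4-y_3)}{(y_3-y_2)(y_4-y_1)}.$$
It is strictly decreasing in $y_1,y_3$ and strictly increasing in $y_2,y_4$.

**Lemma 7.** *The cross-ratio of any four ordered particles is non-increasing in time, and*
$$\int_0^{r_\tau}e^2\,dr\le\mathcal E,\qquad\int_0^\tau R_t^{-6}\,d\langle\gamma\rangle_t\le\frac9{16}\,\mathcal E. \tag{10}$$

*Proof.* By (8), for two particles $U_i<U_j$,
$$d\log(U_j-U_i)=(1-U_i-U_j)\,d\theta-\tfrac12(1-U_i-U_j)^2dr .$$
The $d\theta$ terms cancel in $\log\chi$, which leaves
$$d\log\chi=-(U_3-U_1)(U_4-U_2)\,dr,\qquad d\log(1+\chi)=-(U_2-U_1)(U_4-U_3)\,dr .$$
Apply this to the starting points $x_-<x<y<x_+$. Then $1\le1+\chi\le(U(y)-U(x))^{-1}$, so
$$\int_0^{r_\tau}U(x)\big(1-U(y)\big)\,dr\le\log\frac{x_+-x_-}{y-x}.$$
The integrand is at least $U(x)(1-U(x))\,U(y)(1-U(y))$. Integrating in $x,y$ gives the first bound.

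The number $D$ is the least squared norm of a monic quadratic polynomial in $Y$. Therefore
$$D\le R^4\,\overline{U^2(1-U)^2}\le R^4e/4,$$
and (8) gives the second bound. ∎

To control $R$ we count sign changes, as in the comparison theory for skewness of van Zwet [18] and Oja [15].

**Lemma 8.** *Let $M$ be an increasing Möbius map without pole in $[x_-,x_+]$, with $\overline M=0$ and $\overline{M^2}=1$. If $\gamma_t\le\overline{M^3}$, then $Y_t(x_+)\le M(x_+)$. If $\gamma_t\ge\overline{M^3}$, then $Y_t(x_-)\ge M(x_-)$.*

*Proof.* By reflection it suffices to prove the first claim. Suppose that $Y(x_+)>M(x_+)$. The means agree and $x_+\in\operatorname{supp}\mu_0$, so the set $A=\{Y<M\}$ is not empty.

There cannot be points $x_1<x_2<x_3$ with $x_1,x_3\in A$ and $Y(x_2)>M(x_2)$. Indeed, the cross-ratio of $Y$ at $(x_1,x_2,x_3,x_+)$ would then exceed that of $M$. The latter is the initial cross-ratio, so this would contradict Lemma 7.

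Let $x'=\inf A$, $x''=\sup A$, $y'=Y(x')$ and $y''=M(x'')$. We have
$$M\le Y\le y'\ \text{ on }[x_-,x'),\qquad y'\le Y\le M\le y''\ \text{ on }[x',x''],\qquad y''\le M\le Y\ \text{ on }(x'',x_+].$$
Let $g$ be a primitive of $3(y-y')(y-y'')$. Then $g(Y)\ge g(M)$ everywhere, with strict inequality near $x_+$. The first two moments agree, so integration gives $\gamma_t>\overline{M^3}$. ∎

*Proof of statements 1 and 2.* Let $I$ be the interior of the set of values $\overline{M^3}$. This is an interval, since the maps $M$ form a connected family. It contains $\gamma_0$, because the skewness of $Y_0/(1-uY_0)$ has derivative $3D_0>0$ at $u=0$.

Given $I_0$, choose $M_1,M_2$ with $I_0\subset[\overline{M_1^3},\overline{M_2^3}]$. By Lemma 8, $R_t\le M_2(x_+)-M_1(x_-)$ whenever $\gamma_t\in I_0$. So (10) gives (6).

If the density is bounded above and below, the first three moments of $(x_++\delta-x)^{-1}$ have orders $\log(1/\delta)$, $\delta^{-1}$ and $\delta^{-2}$. Its skewness thus has order $\delta^{-1/2}$ as $\delta\to0$. By reflection, $I=\mathbb R$.

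For statement 2, take a compact neighborhood of $Z_0$ in $\mathcal O$ on which the skewness lies in $I$. There $d\langle\gamma\rangle/dt$ is bounded below. By (6), $Z$ spends a finite time in it before $\tau$, so recurrence forces $\tau<\infty$.

*Proof of statement 3.* We work on $\{\tau<\zeta\}$. The rate (7) is proved at the end of Section 4.3.

*Step 1: $r_\tau=\infty$.* On $(x_-,x_+)$, the function $S=\log\frac U{1-U}$ solves
$$dS=d\theta+\tfrac12\tanh(S/2)\,dr. \tag{11}$$
In particular $S(y)-S(x)$ is non-decreasing in time for $x<y$. If $r_\tau<\infty$, then $\theta$ converges by (9), and $U_t$ converges pointwise to a strictly increasing function. Then $R$ and $D$ have finite positive limits. Since $Z_\tau\in\mathcal O$, the support stays bounded and $\det G$ stays away from zero. This contradicts the definition of $\tau$.

*Step 2: $e\to0$.* We have
$$de=\overline{U(1-U)(1-2U)}\,d\theta-\overline{U^2(1-U)^2}\,dr,$$
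and both coefficients are bounded by $e$. By (9), $e^2$ has a diffusion coefficient bounded by $Ce^2$ and a drift bounded by $Ce^2(1+|\ell|)$. By (10) it converges. The limit is zero, because $\int e^2dr<\infty$ and $r_\tau=\infty$.

*Step 3: a dichotomy.* Integrate $R^2U(1-U)=(Y-Y_-)(Y_+-Y)$ against $1$ and against $Y$. This gives
$$-Y_-Y_+-1=R^2e,\qquad|Y_++Y_--\gamma|\le R^3e .$$
Along any sequence $t\uparrow\tau$ on which $R$ is bounded, $Y_\pm$ therefore tend to the roots $y_\pm$ of $y^2-\gamma_\tau y-1$. Since $R$ is continuous, either $Y_\pm\to y_\pm$ or $R\to\infty$.

*Step 4: $R\to\infty$ is impossible.* By reflection, suppose that $\gamma_\tau\ge\gamma_0$. Lemma 8, applied to some $M$ with $\overline{M^3}<\gamma_0$, shows that $Y_-$ stays bounded. If $R\to\infty$, then $k/R\to1$. Since $m\ge Y_-$, the last fraction in (9) has lower limit at least $1/2$. Moreover,
$$\int_0^r\frac kR\,(dB+\ell\,dr)=o(r).$$
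Hence $\log R\to-\infty$, a contradiction.

So $Y_\pm\to y_\pm$ and the support stays bounded. Since $e\to0$, every limit of the law of $Y$ is carried by $\{y_-,y_+\}$. It is centered, which determines it. Thus $\mu_t$ converges to the two-point law with moments $Z_\tau$. ∎

### 4.2 Proof of Theorem 2

Use the clock $u=r/2$, which runs over $[0,\infty)$ by Step 1. By (9), $\theta/\sqrt2$ is a Brownian motion plus an adapted drift that is almost surely locally square integrable. On bounded intervals, the law of such a process is absolutely continuous with respect to Wiener measure [13, Theorem 7.4]. So the solution $g_u$ of (5) driven by $\theta$ is generated by a curve with the stated properties. Let $\eta$ be its preimage under the conformal map $\phi:\mathbb H\to\mathbb S$.

For $x\in(x_-,x_+)$ we have $\phi(x)=i\pi-S_0(x)$. Since $\coth\frac{i\pi-S}2=-\tanh\frac S2$, equation (11) says that $i\pi-S(x)+\theta$ solves (5). Therefore
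$$U(x)=\frac1{1-\exp\big(g_u(\phi(x))-\theta_u\big)} .$$
The map $w\mapsto1/(1-e^w)$ is conformal from $\mathbb S$ onto $\mathbb H$ and sends $0$ to $\infty$. As $X_t$ is an increasing affine function of $U_t$, this gives the extension.

Suppose that the support is an interval, and choose $x_*$ so that $\mu_0([x_-,x_*])$ is the weight of the left atom. By monotonicity, $U_t\to0$ on $[x_-,x_*)$ and $U_t\to1$ on $(x_*,x_+]$. If $\eta$ avoided a small disc centered at $x_*$, the maps $U_t$ would extend to it by reflection and would omit $0$ and $1$. By Montel's theorem a subsequence would converge to a holomorphic function equal to $0$ on one interval and to $1$ on another, which is impossible. Since $\eta_{(0,t]}$ is at positive distance from $x_*$ for each $t<\tau$, the last claim follows. ∎

### 4.3 Proof of Theorem 3

Fix a small open neighborhood $\mathcal N_0$ of $\nu$ on which $\mu(f)$ stays in a compact subset of $\mathcal O$. On $\mathcal N_0$, the smallest eigenvalue $h\le1$ of $G(\mu)$ is simple. Both $h$ and its unit eigenvector $\xi$, chosen close to $\xi_*$, are smooth functions of $G(\mu)$. For regular $\mu$, set
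$$P=\xi\cdot f',\qquad\rho=h^{-1}P^2\mu\in\mathcal P(\mathbb T).$$
We use the clock $r$ and the Brownian motion $B$ given by
$$dr=h^{-2}|s^T\xi|^2dt,\qquad dB=h^{-1}\xi^Ts\,dW^0 .$$
The clock depends only on $W^0$, so it respects conditional laws. Let $r_{\mathcal N}$ denote the exit time of a set $\mathcal N$ in this clock.

We write $dA=O(g)$ if, before $r_{\mathcal N_0}$, the drift and diffusion coefficients of $A$ are bounded by $Cg$. We write $o(g)$ if $C$ can be replaced by a bounded function of $\mu_r$ that tends to zero at $\nu$.

**Lemma 9.** *We have*
$$dX=P(X)\,d\theta+O(h),\qquad d\theta=dB+c\,dr,\qquad c=-\tfrac12\rho(P')+O(\sqrt h), \tag{12}$$
*with $c$ independent of the particle. Moreover $d\mu(\varphi)=o(\sqrt h)$ for each smooth $\varphi$, $d\xi=o(\sqrt h)$, and $d\log h=O(1)$.*

*Proof.* We have $G^{-1}=h^{-1}\xi\xi^T+O(1)$. Also $dW^0$ and $dW$ are $O(h)$, and $dt=O(h^2)$. Hence
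$$\sigma_\mu\,dW^0=P\,dB+O(h),\qquad|\sigma_\mu|^2dt=\big(P^2+O(h|P|+h^2)\big)dr .$$
Since $\mu(|P|)\le\sqrt h$, the bracket in (3), multiplied by $dt$, equals $\big(-\frac12\mu(P^2f'')+O(h^{3/2})\big)dr$. Multiplying by $f'^TG^{-1}$ gives (12). Itô's formula then gives
$$d\mu(\varphi)=\mu(P\varphi')\,d\theta+\tfrac12\mu(P^2\varphi'')\,dr+O\big(h\,\mu(|\varphi'|)+h^{3/2}\|\varphi''\|_\infty\big). \tag{13}$$

The rank of $G(\nu)$ equals the number of atoms of $\nu$. So $\varphi'$ agrees with some $v\cdot f'$ on $\operatorname{supp}\nu$. Using $\mu(Pf')=G\xi=h\xi$, we get
$$|\mu(P\varphi')|\le h|v|+\sqrt h\,\|\varphi'-v\cdot f'\|_{L^2(\mu)}=o(\sqrt h).$$
Thus $d\mu(\varphi)$, $dG$ and $d\xi$ are $o(\sqrt h)$.

Finally, $dh=\xi^T(dG)\xi+o(h)$. The first term is the right side of (13) for $\varphi=P^2$, which is $O(h)$. ∎

In particular $h$ cannot vanish in a finite time $r$. If the process stays in $\mathcal N_0$ until $\tau$, the clock therefore runs to infinity.

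We now freeze $P$ and drop the errors. Given $\xi$, put $P=\xi\cdot f'$. For a Brownian motion $\theta$, let $\Phi_r$ be the flow of $d\Phi=P(\Phi)\,d\theta$, and set
$$J_r=\exp\Big(\int_0^rP'(\Phi_u)\,d\theta_u+\tfrac12\int_0^r(PP''-P'^2)(\Phi_u)\,du\Big),$$
so that $P\circ\Phi_r=J_rP$. For any $\rho\in\mathcal P(\mathbb T)$, which may charge the zeros of $P$, define
$$\hat h_r=\rho(J_r^2),\qquad\hat\rho_r(\varphi)=\hat h_r^{-1}\rho\big(J_r^2\,\varphi\circ\Phi_r\big),\qquad\hat c_r=-\tfrac12\hat\rho_r(P').$$
Since $\hat c$ is bounded, Girsanov's theorem gives a unique law $\mathbb P_{\xi,\rho}$ under which $B=\theta-\int\hat c\,dr$ is a Brownian motion.

The pair $(\Phi,J)$ is jointly continuous in $(r,x,\xi)$. Hence the Girsanov densities depend continuously on $(\xi,\rho)$, and so does the law of $(\hat h_r,\hat\rho_r)$. By the flow property, $\hat\rho$ is a Feller process on the compact space $\mathcal P(\mathbb T)$, and $\log\hat h$ is an additive functional. Itô's formula gives
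$$d\log\hat h=2\hat\rho(P')\,dB+H(\hat\rho)\,dr,\qquad H(\rho)=\rho(PP''+P'^2)-3\rho(P')^2. \tag{14}$$

The function $H$ has no sign. The key point is that its long-time averages are negative. The next two lemmas are proved in the appendix.

**Lemma 10.** *There is $T>0$ such that $\mathbb E_{\xi_*,\rho}\log\hat h_T\le-2$ for all $\rho\in\mathcal P(\mathbb T)$.*

**Lemma 11.** *For the SMD, $\limsup_{\mu_0\to\nu}\mathbb E\log(h_{T\wedge r_{\mathcal N_0}}/h_0)\le-2$.*

*Proof of Theorem 3.* By Lemma 9, the increments of $\log h$ over a bounded interval have uniformly bounded exponential moments, and so do their suprema. For $0<\delta\le1$ we have $e^{\delta x}\le1+\delta x+\delta^2e^{|x|}$. By Lemma 11, there are therefore $\delta\in(0,1/2]$, $q<1$ and an open neighborhood $\mathcal N_1\subset\mathcal N_0$ of $\nu$ such that
$$\mathbb E\,h_{T\wedge r_{\mathcal N_0}}^\delta\le q\,h_0^\delta\qquad\text{for all regular }\mu_0\in\mathcal N_1 .$$
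The strong Markov property gives $\mathbb E[h_{jT}^\delta;\,r_{\mathcal N_1}>jT]\le q^jh_0^\delta$. Let $h_j^*$ be the supremum of $h$ over $[jT,(j+1)T]\cap[0,r_{\mathcal N_1})$, with $\sup\emptyset=0$. Then
$$\mathbb E\sum_{j\ge0}(h^*_j)^\delta\le Ch_0^\delta,\qquad\mathbb E\int_0^{r_{\mathcal N_1}}\sqrt h\,dr\le Ch_0^\delta. \tag{15}$$

On $\{r_{\mathcal N_1}=\infty\}$ it follows that $h\to0$, and by Lemma 9 every $\mu_r(\varphi)$ converges. The total physical time
$$\tau=\int_0^\infty h^2|s^T\xi|^{-2}dr$$
is finite. The limit law is carried by the zeros of a function $C^1$-close to $P_*$, and these are finitely many. So the process condenses.

As $\mu_0\to\nu$ we have $h_0\to0$. By (15) and Lemma 9, $\sup_{r<r_{\mathcal N_1}}|\mu_r(\varphi)-\nu(\varphi)|\to0$ in probability for each smooth $\varphi$. Every neighborhood of $\nu$ contains one defined by finitely many such $\varphi$. The physical time also tends to zero in probability, by (15). This proves statement 2.

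For the rate, apply (15) from time $jT$, together with Markov's inequality and the Borel–Cantelli lemma. Almost surely on $\{r_{\mathcal N_1}=\infty\}$, for all large $j$,
$$\sum_{i\ge j}(h_i^*)^\delta\le j^2h_{jT}^\delta,\qquad h_{jT}^\delta\le j^2q^j,\qquad j^{-1}\le\frac{h_r}{h_{jT}}\le j\ \text{ on }[jT,(j+2)T].$$
The last bound comes from the exponential moments. For $r\in[jT,(j+1)T]$ we deduce that $\int_r^\infty h^2=j^{O(1)}h_r^2$ and $j=O(\log(1/h_r))$. Since $\tau-t$ is comparable to $\int_r^\infty h^2$ and $\det G$ to $h$, this gives (7). ∎

*Proof of (7) in Theorem 1.* Let $\nu$ be a two-point law on $(-N,N)$ with $\nu(f)\in\mathcal O$. Then $P_*$ is a quadratic polynomial with two simple zeros. Extend $\xi_*\cdot f$ from $[-N,N]$ to a periodic Morse function, and the other components smoothly and periodically. For this periodization $\nu$ is a simple quadrature, so Theorem 3 provides a neighborhood $\mathcal N_1$.

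For each integer $N$, countably many of these neighborhoods cover all such $\nu$. On $\{\tau<\zeta\}$, the support stays in some $(-N,N)$ and $\mu_t$ stays in one of these neighborhoods from some rational time on. The Markov property and Theorem 3 conclude. ∎

### 4.4 Proofs of Theorems 4 and 5

A *control flow* is the flow $(\Psi_u)_{u\in[0,1]}$ of $\dot x=v_u\cdot f'(x)$, with $v$ piecewise constant. The following lemma is proved in the appendix.

**Lemma 12.** *In setting (C), let $\Psi$ be a control flow such that $(\Psi_u)_\#\mu_*$ is regular for all $u$. Let $\delta>0$. For all small $\varepsilon>0$, the event*
$$\big\{\tau>\varepsilon,\ \mathcal W_2(\mu_\varepsilon,(\Psi_1)_\#\mu_*)<\delta\big\}$$
*has a probability bounded away from zero for $\mu_0$ in a neighborhood of $\mu_*$. If $\tilde\sigma=0$, one may also require $\sup_u|X_{\varepsilon u}(x)-\Psi_u(x)|<\delta$ for finitely many given points $x$.*

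We also use the Chow–Rashevskii theorem [1, Chapter 5]. If the Lie algebra generated by some smooth vector fields on a connected manifold spans every tangent space, then any two points are joined by a piecewise constant control.

We apply it to configurations of finitely many ordered, or cyclically ordered, points. We have
$$[x^j\partial,x^k\partial]=(k-j)x^{j+k-1}\partial,\qquad[e^{ijx}\partial,e^{ikx}\partial]=i(k-j)e^{i(j+k)x}\partial .$$
So the fields $f_k'\partial$ generate all polynomial fields when $p\ge4$, and all trigonometric ones when $n\ge2$. By interpolation, a control flow can send any finite configuration to any other one with the same order.

*Proof of Theorem 4.* Let $\mu_*$ have more than $2n$ points in its support. A non-zero $\xi\cdot f'$ has at most $2n$ zeros, so all images of $\mu_*$ under diffeomorphisms are regular. Cut the circle, at points which are not atoms, into $2n-1$ consecutive arcs of masses $w_j>0$. Set
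$$\nu=\sum_{j=1}^{2n-1}w_j\,\delta_{j\pi/n}.$$

The values of any $\xi\cdot f'$ at the $2n$ points $j\pi/n$ sum to zero. If it vanishes on $\operatorname{supp}\nu$, it thus vanishes at all $2n$ points and is a multiple of $\sin nx$. Since $\cos nx$ is not constant on $\operatorname{supp}\nu$, (4) gives $\nu(f)\in\mathcal M$. So $\nu$ is a simple quadrature.

Shrink the $j$-th arc slightly, and steer its endpoints close to $j\pi/n$, one on each side. This brings $\mu_*$ arbitrarily close to $\nu$. By Lemma 12 and Theorem 3, there are $p_*>0$ and an open neighborhood $\mathcal V$ of $\mu_*$ from which the process condenses before $t_0$ with probability at least $p_*$. This proves the first claim.

Let $\mathcal C$ be the event of condensation and $(\mathcal F^0_t)$ the filtration of $W^0$. The continuous martingale $\mathbb P(\mathcal C\mid\mathcal F_t^0)$ tends to $\mathbf 1_{\mathcal C}$ as $t\uparrow\tau$. It is at least $p_*$ at every rational time $t<\tau$ with $\mu_t\in\mathcal V$. So if $\mu_t$ has a limit point in $\mathcal V$, then $\mathcal C$ occurs almost surely.

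Countably many sets $\mathcal V$ cover all laws with more than $2n$ support points. Outside $\mathcal C$, there is therefore almost surely no such limit point. On $\mathcal C$, the limit has a singular Gram matrix, hence at most $2n$ atoms. ∎

*Proof of Theorem 5.* Let $w=1/(p-1)$ and $\nu=w\sum_{j=1}^{p-1}\delta_j$. The kernel of $G(\nu)$ corresponds to the multiples of $\prod_j(x-j)$. A primitive of this polynomial takes different values at $1$ and $2$, so $\nu(f)\in\mathcal M$ by (4). Thus $\nu$ is a simple quadrature for a suitable periodization equal to $f$ on $[0,p]$. We must approach $\nu$, and then check that no particle leaves $[0,p]$.

Let $x_1<x_2$ be quantiles of $\mu_0$ of orders $1-2w/3$ and $1-w/3$, and put
$$\Lambda=\frac{X(x_+)-X(x_1)}{X(x_2)-X(x_1)} .$$
Steer $x_\pm$ and finitely many quantiles so that $(\Psi_1)_\#\mu_0$ is close to $\nu$, and the images of $x_1,x_2,x_+$ are equally spaced and close to $p-1$. Do the same at the left end. The control flow is defined on all of $[x_-,x_+]$, since it is defined at both endpoints.

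Apply Lemma 12 to a periodization equal to $f$ on a large interval. With positive probability, at a small time $\varepsilon$, the law $\mu_\varepsilon$ is as close to $\nu$ as we wish, its support lies in $(0,p)$, and $\Lambda\le3$. The analogous bound holds on the left.

Restart from there with the first periodization and a small neighborhood $\mathcal N\subset\mathcal N_1$. Stop when the law leaves $\mathcal N$, when the support reaches $\{0,p\}$, or when $\Lambda$ or its left analogue reaches $4$.

Until then, $P$ has simple zeros $y_j$ close to $j$, and on $[0,p]$ the function $|P|$ is at least a constant times the distance to them. By Chebyshev's inequality, the mass at distance more than $C\sqrt h$ from these zeros is at most $w/10$. The mass of $(p-\frac32,p]$ is within $w/10$ of $w$. Hence the two quantiles $X(x_1)$ and $X(x_2)$ lie within $C\sqrt h$ of $y_{p-1}$. Since $\Lambda\le4$,
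$$X(x_+)-X(x_1)\le8C\sqrt h .$$
For small $\mathcal N$, the support therefore does not reach $p$.

In the clock $r$, the coefficients of the flow are bounded in $C^2$. Their difference quotients over $[X(x_1),X(x_+)]$ and $[X(x_1),X(x_2)]$ thus differ by $O(\sqrt h)$. So $d\log\Lambda=O(\sqrt h)$. By (15), the probability of stopping because $\Lambda=4$ tends to zero as $\mu_\varepsilon\to\nu$. The left end is identical.

By Theorem 3, with probability close to one we never stop and the process condenses before $t_0$. The limit is close to $\nu$ and has a singular Gram matrix, so it has exactly $p-1$ atoms. ∎

## 5 Some explicit examples

### 5.1 A control on the mean, the variance and the skewness

Start from the uniform law on an interval. Let the mean and the logarithm of the variance be Ornstein–Uhlenbeck processes, and let the skewness solve
$$d\gamma_t=\varepsilon\,dW^{0,3}_t-\frac{2\varepsilon^2\gamma_t}{1-\gamma_t^2}\,dt,$$
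with three independent noises. As in [9, Section 6], a repulsion of Bessel type keeps the moments in their domain, and $\zeta=\infty$. Nevertheless, (6) with $I_0=[-1,1]$ gives
$$\tau\le C/\varepsilon^2\qquad\text{almost surely,}$$
for an absolute constant $C$. At time $\tau$ the law has two atoms.

### 5.2 A perturbed heat equation

On the circle take $V=K=0$, $\tilde\sigma=1$, $n=2$, $a=0$ and $s(z)=\varepsilon\operatorname{dist}(z,\partial\mathcal M)I_4$. Without common noise, $\mu_t$ converges to the uniform law. For every $\varepsilon>0$, Theorem 4 shows that all its limit points have at most four atoms.

### 5.3 What remains open

All our results are one-dimensional, and they do not concern the regularized dynamics of [9, Section 5.2]. In Theorems 4 and 5 we do not prove that $\tau$ is almost surely finite. Our method would need an analysis of the laws at which $G$ has corank at least two. In Theorem 2 we prove that the curve accumulates at $x_*$, but not that it converges to this point.

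## 6 Appendix

### 6.1 Proof of Lemma 10

The first step, a reduction to invariant measures, is standard in the theory of stochastic persistence [5].

Write $P=P_*$. If the lemma fails, then by (14), for each integer $N$, some initial condition satisfies $\int_0^N\mathbb E\,H(\hat\rho_r)\,dr>-2$. A limit point of the averaged laws is an invariant probability $\Pi$ with $\Pi(H)\ge0$. By ergodic decomposition we may take $\Pi$ ergodic. We work under the stationary law and show that $\Pi(H)<0$.

By the ergodic theorem, $r^{-1}\log\hat h_r\to\Pi(H)$, and $\theta_r/r$ converges to a constant. Replacing $(P,\theta)$ by $(-P,-\theta)$ does not change the model. We may therefore assume that this constant is non-negative, so that almost surely
$$\inf_{r\ge0}(\theta_r+\lambda r)>-\infty\qquad\text{for every }\lambda>0. \tag{16}$$

Let $F$ be a primitive of $P$ on $\mathbb T$, and set
$$N_r(x)=\int_0^rJ_u(x)^2\Big(d\theta_u+\tfrac12P'(\Phi_u(x))\,du\Big).$$
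Itô's formula and the stochastic Fubini theorem give
$$P(x)^2N_r(x)=F(\Phi_r(x))-F(x),\qquad\hat\rho_0(N_r)=\int_0^r\hat h\,dB .$$

We claim that $\inf_{r,x}N_r(x)>-\infty$ almost surely. By continuity it suffices to consider $x$ with $P(x)\ne0$. Outside any neighborhood of the zeros of $P$, the claim holds because $F$ is bounded. Let $y$ be a zero.

*Case $P'(y)>0$.* For $x$ near $y$, the point $\Phi_r(x)$ remains between $y$ and an adjacent zero, where $F\ge F(y)$. Hence
$$N_r(x)\ge-\frac{F(x)-F(y)}{P(x)^2}\ge-C .$$

*Case $P'(y)<0$.* Choose $\lambda,\delta>0$ such that $P'\le-2\lambda$ on $[y-\delta,y+\delta]$. On either side of $y$, a primitive $\Sigma$ of $1/P$ satisfies
$$\Sigma(x)=|P'(y)|^{-1}\log\frac1{|x-y|}+O(1),\qquad d\Sigma(\Phi_r)=d\theta-\tfrac12P'(\Phi_r)\,dr .$$
As long as $|\Phi_r(x)-y|\le\delta$, we therefore have $\Sigma(\Phi_r(x))\ge\Sigma(x)+\theta_r+\lambda r$. By (16), this gives $|\Phi_r(x)-y|\le A|x-y|$ for a finite random $A\ge1$. If $|x-y|<\delta/A$, the bound holds for all $r$. Since $F-F(y)$ and $P^2$ both vanish exactly to second order at $y$, the quantity $N_r(x)$ is then bounded uniformly in $r$ and $x$. This proves the claim.

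The continuous local martingale $\int\hat h\,dB$ is thus almost surely bounded below. Its bracket $\int_0^\infty\hat h^2dr$ is therefore finite. By the Markov property,
$$L_r=\hat h_r^{-2}\int_r^\infty\hat h_u^2\,du$$
is a stationary process with values in $(0,\infty)$. Differentiating $\log\int_r^\infty\hat h^2$ gives
$$2\log\hat h_r=\log L_0-\log L_r-\int_0^rL_u^{-1}\,du .$$
Divide by $r$. The first two terms on the right tend to zero in probability. By Birkhoff's theorem, the time average of $L^{-1}$ has a strictly positive limit. Hence $\Pi(H)<0$, a contradiction. ∎

### 6.2 Proof of Lemma 11

Take a sequence of regular laws $\mu_0\to\nu$. We may assume that $\rho_0$ converges to some $\rho_*$. All estimates below hold on $[0,T\wedge r_{\mathcal N_0}]$.

By Lemma 9, $\sup_r(h_r/h_0)^{\pm1}$ is bounded in every $L^q$. The same lemma then shows that $\sup_r\mathcal W_2(\mu_r,\nu)\to0$ in probability. In particular $\mathbb P(r_{\mathcal N_0}\le T)\to0$. Since $d\xi=o(\sqrt h)$, we also get
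$$\big\|\sup_r|\xi_r-\xi_0|\big\|_{L^2}=o(\sqrt{h_0}).$$

Continue the process $\theta$ of (12) after $r_{\mathcal N_0}$ by an independent Brownian motion, with $c=0$. Let $\Phi,\hat h,\hat\rho,\hat c$ be the quantities of the reduced model with parameters $(\xi_0,\rho_0)$, computed along this $\theta$. Lifting to $\mathbb R$, we have
$$|P_r(X_r)-P_0(\Phi_r(X_0))|\le C|X_r-\Phi_r(X_0)|+C|\xi_r-\xi_0| .$$
By (12) and Gronwall's lemma, both $X_r-\Phi_r(X_0)$ and $P_r(X_r)-P_0(\Phi_r(X_0))$ are $o(\sqrt{h_0})$ in $L^2$. Each term of the second difference is $O(\sqrt{h_0})$ in $L^2$.

By the Cauchy–Schwarz inequality, for Lipschitz $\varphi$,
$$(P_r^2\varphi)(X_r)-(P_0^2\varphi)(\Phi_r(X_0))=o(h_0)\quad\text{in }L^1 .$$
Condition on the common noise and divide by $h_0$. For each $r\le T$ we obtain
$$\frac{h_r}{h_0}\,\rho_r(\varphi)-\hat h_r\,\hat\rho_r(\varphi)\longrightarrow0\quad\text{in probability.}$$
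Taking $\varphi=1$ gives $\log(h_{T\wedge r_{\mathcal N_0}}/h_0)-\log\hat h_T\to0$ in probability. Taking $\varphi=P_*'$, and using that $c$ and $\hat c$ are bounded, gives $\mathbb E\int_0^T|c-\hat c|^2dr\to0$.

The Girsanov transformation that replaces the drift $c$ by $\hat c$ thus changes the probability by $o(1)$ in total variation. It gives $\theta$ the law $\mathbb P_{\xi_0,\rho_0}$ on $[0,T]$. By continuity in $(\xi,\rho)$, the variable $\log(h_{T\wedge r_{\mathcal N_0}}/h_0)$ converges in law to $\log\hat h_T$ under $\mathbb P_{\xi_*,\rho_*}$. It is uniformly integrable, so Lemma 10 concludes. ∎

### 6.3 Proof of Lemma 12

Reduce $\delta$ so that the closed $\delta$-neighborhood of the path $u\mapsto(\Psi_u)_\#\mu_*$ consists of regular laws. Stop the process when it leaves this compact set, or at time $\varepsilon$. Let $\hat{\mathbb P}$ be the probability under which $W^0$ has, until then, the drift
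$$\varepsilon^{-1}s(\mu_t(f))^{-1}G(\mu_t)\,v_{t/\varepsilon}.$$
The density depends only on $W^0$, so $\mu_t$ is still the conditional law of $X_t$. Its second moment is at most $e^{C/\varepsilon}$.

Under $\hat{\mathbb P}$, equation (2) reads $dX=\varepsilon^{-1}v_{t/\varepsilon}\cdot f'(X)\,dt$, plus terms whose coefficients are bounded independently of $\varepsilon$. Gronwall's lemma gives
$$\hat{\mathbb E}\sup_t|X_t-\Psi_{t/\varepsilon}(X_0)|^2\le C\varepsilon,$$
with the supremum taken up to the stopping time. When $\tilde\sigma=0$, the same bound holds for each fixed starting point. After conditioning on $W^0$, it also bounds $\hat{\mathbb E}\sup_t\mathcal W_2^2(\mu_t,(\Psi_{t/\varepsilon})_\#\mu_0)$.

For $\varepsilon$ small and $\mu_0$ close to $\mu_*$, the required event therefore has $\hat{\mathbb P}$-probability at least $1/2$. By the Cauchy–Schwarz inequality, its $\mathbb P$-probability is at least $\frac14e^{-C/\varepsilon}$. ∎
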